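\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{open}[theorem]{Open Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
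\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}

\title{Relatively Smart Learning Is Impossible\\ for High-Dimensional Log-Concave and Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{relatively smart} learner matches, on every marginal distribution, each error guarantee that can be soundly certified from $m$ unlabeled samples. Dughmi and Pour showed that $O(m^2)$ samples suffice when certifiers must be sound for all marginals, or for any family closed under taking empirical distributions. We show that no bound in terms of $m$ alone holds for two standard families of high-dimensional learning.

Over log-concave marginals on $\RR^d$, we construct a finite hypothesis class for which an arbitrarily small constant error is certifiable from a \emph{constant} number of samples, while every supervised learner needs $2^{\Omega(d)}$ samples to do noticeably better than guessing. This is optimal up to a factor $\log d$ in the exponent. Over Gaussians with identity covariance, we show that the worst-case sample blowup is $\Theta(m\sqrt d)$ for $m$ between a constant and $\sqrt d$.
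\end{abstract}

\section{Introduction}

Many guarantees in learning theory rest on an assumption about the unlabeled data, such as Gaussianity or log-concavity. An assumption of this kind names a family of distributions, and the learner is often not told which member it faces. We study the cost of that missing information, measured in samples, for realizable binary classification.

\subsection*{Smart and Relatively Smart Learning}

Benedek and Itai~\cite{BI91} studied learners that are given the marginal distribution. Darnst\"adt and Simon~\cite{DS11} asked for \emph{smart} learners, which do nearly as well on every marginal without being given it. These do not exist in general~\cite{DKRZ94,DSS13}.

Dughmi and Pour~\cite{DP26a} traced the failure to guarantees that unlabeled data cannot confirm, and proposed competing only with \emph{certifiable} guarantees. In the distribution-free setting, they proved that the One-Inclusion Graph learner matches every $m$-sample certificate using $O(m^2/\eta)$ samples, up to a constant factor and an additive $\eta$ in the error. They also proved that the exponent $2$ is optimal. Their sequel~\cite{DP26b} obtains a quadratic bound for empirical risk minimization, and gives a semi-supervised learner for which only the unlabeled sample is quadratic.

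\subsection*{Distribution Families}

Restricting the marginal to a family helps the certifier as well as the learner, because soundness is then required only within the family. The quadratic bound survives if the family is closed under taking empirical distributions \cite[Corollary 5.1]{DP26a}. It fails, along with every other bound, for a specially designed countable family \cite[Theorem 5.3]{DP26a}. The members of that family have nearly disjoint supports, so a certifier identifies the marginal by checking where the samples lie.

Neither argument applies to Gaussian or log-concave marginals. These families are not closed under taking empirical distributions, and their members cannot be recognized from their supports. In particular, the log-concave family is closed under conditioning on any convex set. A certifier designed for one member must stay sound on all of these conditioned versions, which might be expected to keep certification expensive.

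\subsection*{Our Results}

We show that certification can be very cheap in both families. Fix any multiplicative error factor $\alpha\ge1$ and any additive error $\eta<1/2$.

Our main result (Theorem~\ref{thm:lc}) concerns log-concave marginals on $\RR^d$. For a constant $m$ that does not depend on $d$, matching all $m$-sample certificates can require $2^{\Omega(d)}$ samples. Density estimation matches them with $2^{O(d\log d)}$ samples, and it matches uncertified guarantees too (Remark~\ref{rem:tight}). In the worst case, then, restricting attention to certifiable guarantees saves at most a logarithmic factor in the exponent. In the distribution-free setting, the same restriction reduces an unbounded cost to $O(m^2)$.

For Gaussians with identity covariance we determine the blowup up to constants. It is $\Theta(m\sqrt d)$ for all $m$ between a constant and $\sqrt d$ (Theorems~\ref{thm:glower} and~\ref{thm:gupper}). This exceeds the distribution-free blowup whenever $m\ll\sqrt d$.

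It follows that, when the dimension is unbounded, each family has a hypothesis class with no relatively smart learner (Corollary~\ref{cor:impossible}). The lower bounds hold for randomized and improper learners. They also bound the total sample size of semi-supervised learners, since labels can be discarded. As in \cite{DP26a}, the hypothesis classes are built for the purpose.

\subsection*{Connection to Testing and Convex Geometry}

Certifiers are close to the testers of testable learning~\cite{RV23,GKK23}, although those are sound for arbitrary marginals. The closest precedent for our log-concave certifier is due to De, Nadimpalli and Servedio~\cite{DNS23}. They detect convex truncation of a Gaussian with $\Theta(d)$ samples, using the average squared norm and the sample mean. Our two statistics are analogues of theirs, and we likewise study the effect of dilation. To use only a constant number of samples, we give up closeness in total variation. We instead show that a log-concave distribution which passes the test has little mass on each of doubly exponentially many prescribed sets.

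Our convex bodies are smoothed versions of Nazarov's random polytopes~\cite{Naz03}. Goyal and Rademacher~\cite{GR09} proved that learning a convex body from uniform samples requires $2^{\Omega(\sqrt d)}$ samples. Bounds of that kind concern only the learner, and most of our work concerns the certifier.

\subsection*{Roadmap}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:isolated} reduces lower bounds to a statement about distributions alone. Sections~\ref{sec:gauss} and~\ref{sec:lc} treat the two families. Appendix~\ref{app:facts} states the standard geometric facts that we use, and Appendix~\ref{app:bodies} constructs the convex bodies.

\subsection*{Basic Notation}

We write $|x|$ for the Euclidean norm, $B$ for the closed unit ball of $\RR^d$, and $h_A(v)=\sup_{y\in A}\ip{y}{v}$ for the support function of a set $A$. The probability of a set $Y$ under a distribution $\D$ or a density $g$ is $\D[Y]$ or $g[Y]$. We let $\GG_d=\{\cN(\mu,I_d):\mu\in\RR^d\}$. We let $\LL_d$ be the family of all log-concave distributions on $\RR^d$, including those supported on affine subspaces. Hypotheses, learners and certifiers are measurable.

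\section{Relatively Smart Learning}\label{sec:model}

Fix a class $\cH$ of $\{0,1\}$-valued hypotheses and a family $\DD$ of marginals. For a possibly randomized learner $\A$, let $\eps_\A(\D,m)$ be the supremum over $h\in\cH$ of its expected error under $\D$, given $m$ independent points from $\D$ labeled by $h$. The next two definitions are from~\cite{DP26a}.

\begin{definition}[Certifiable rate]
A $[0,1]$-valued function $\cC$ of an unlabeled sample is a \emph{sound certifier} for $\A$ if $\E_{S\sim\D^m}\,\cC(S)\ge\eps_\A(\D,m)$ for all $\D\in\DD$ and all $m$. A function $\eps(\cdot,\cdot)$ is a \emph{certifiable rate} if each $\D\in\DD$ has a learner with a sound certifier $\cC$ such that $\E_{S\sim\D^m}\,\cC(S)\le\eps(\D,m)$ for all $m$.
\end{definition}

\begin{definition}[Relatively smart learner]
A learner $\A$ is \emph{relatively $(\alpha,\sigma)$-smart} if
\[
\eps_\A(\D,\sigma(m,\eta))\le\alpha\,\eps(\D,m)+\eta
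\]
for all certifiable rates $\eps$, all $\D\in\DD$, all $m\ge1$ and all $\eta\in(0,1)$. It is \emph{relatively smart} if this holds for some $\alpha$ and some sample blowup function $\sigma$.
\end{definition}

Both of our lower bounds take the following form. Throughout, $0<\gamma\le1/20$.

\begin{definition}[Gap]\label{def:gap}
The class $\cH$ has a \emph{$(\gamma,m_0,M_0)$-gap} over $\DD$ if there are $\D_1,\dots,\D_J\in\DD$ with two properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Some certifiable rate has $\eps(\D_i,m)\le4\gamma+1/m$ for all $i$ and all $m\ge m_0$.
\item Every learner $\A$ has $\max_i\eps_\A(\D_i,M)\ge1/2-\gamma$ whenever $M+1\le M_0$.
\end{enumerate}
\end{definition}

Given such a gap, every relatively $(\alpha,\sigma)$-smart learner satisfies
\begin{equation}\label{eq:gap}
\sigma(m,\eta)>M_0-1\qquad\text{whenever } m\ge m_0 \text{ and } \alpha(4\gamma+1/m)+\eta<1/2-\gamma .
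\end{equation}
For fixed $\alpha$ and $\eta<1/2$, the last condition holds once $\gamma$ and $1/m$ are below a constant.

\section{Isolated Systems: A Template for Lower Bounds}\label{sec:isolated}

We follow the plan of \cite[Theorem 4.1]{DP26a} and give each hard marginal one hypothesis that is nontrivial on it. The next definition lists what the plan requires of the marginals.

\begin{definition}\label{def:isolated}
A \emph{$(\gamma,m_0,\chi)$-isolated system} of size $J$ in a family $\DD$ on $\RR^d$ consists of distributions $\D_1,\dots,\D_J\in\DD$ with densities $f_i$, Borel sets $S_i$, and for each $i$ a test on $m_0$ unlabeled samples, such that the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\D_i[S_i]\ge1-\gamma$, and test $i$ accepts $\D_i$ with probability at least $1-\gamma$.
\item If $\D\in\DD$ has $\D[S_i\cap S_j]>\gamma$ for some $j\ne i$, then test $i$ accepts $\D$ with probability at most $\gamma$.
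\item Some probability density $q$ satisfies $\int f_i^2/q\le\chi$ for all $i$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:template}
If $\DD$ contains a $(\gamma,m_0,\chi)$-isolated system of size $J$, then some finite class has a $(\gamma,m_0,M_0)$-gap over $\DD$, where $M_0=\ln(\gamma^2J)/\ln(2\chi)$. The class may be taken to contain the zero function.
\end{lemma}

The proof uses Bessel's inequality in the manner of statistical query lower bounds~\cite{Szo09}. The device of occasionally guessing at random, to keep the certifier sound, is from \cite[Theorem 5.3]{DP26a}.

\begin{proof}
\emph{The class.} By Lyapunov's convexity theorem \cite[Theorem 5.5]{Rud91}, for any finitely many integrable functions on $\RR^d$ there is a $\pm1$-valued function whose product with each of them integrates to zero. We can therefore choose $s_1,\dots,s_J:\RR^d\to\{\pm1\}$ in turn so that the functions $\psi_i=s_i\mathbf 1_{S_i}f_i/q$ are orthogonal in $L^2(q)$. Their squared norms are at most $\chi$. Let $h_i$ be the indicator of $S_i\cap\{s_i=1\}$, and let $\cH=\{0,h_1,\dots,h_J\}$.

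\emph{Property (a).} With probability $2\gamma$, the learner $\A_i$ predicts a fair coin everywhere. Otherwise it predicts a fair coin outside $S_i$. Inside $S_i$ it predicts $h_i$ if $h_i$ agrees with the training sample, and $0$ if not. Its error never exceeds $1-\gamma$.

Put $\kappa=2\gamma+1/(em)\le1/2$. The certifier $\cC_i$ outputs $\kappa$ if $m\ge m_0$, the first point lies in $S_i$, and test $i$ accepts the first $m_0$ points. Otherwise it outputs $1$. For $m\ge m_0$, its expectation under $\D_i$ is at most $\kappa+2\gamma\le4\gamma+1/m$.

To check soundness, let $\D\in\DD$ and $m\ge m_0$. If $\D[S_i\cap S_j]>\gamma$ for some $j\ne i$, then $\E\,\cC_i\ge1-\gamma$, which suffices. Otherwise fix a target $h$, and put $a=1-\D[S_i]$ and $p=\D[h\ne h_i]$. The coins contribute at most $a/2+\gamma$ to the error. Predicting $h_i$ contributes at most $p(1-p)^m\le1/(em)$. Predicting $0$ happens only if $h\ne h_i$, and contributes at most $\gamma$. Hence
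\[
\eps_{\A_i}(\D,m)\le a/2+\kappa\le a+(1-a)\kappa\le\E\,\cC_i .
\]
On marginals other than the $\D_i$ we use the trivial rate $1$.

\emph{Property (b).} Fix a learner. For training points $\mathbf x\in(\RR^d)^M$ and labels $\mathbf y\in\{0,1\}^M$, let $G_{\mathbf x,\mathbf y}:\RR^d\to[-1,1]$ be twice the probability of predicting $1$, minus one. The error of this predictor on $(\D_i,h_i)$ is at least
\[
\tfrac12\bigl(\D_i[S_i]-\ip{G_{\mathbf x,\mathbf y}}{\psi_i}_{L^2(q)}\bigr).
\]
Bessel's inequality gives $\sum_i\ip{G_{\mathbf x,\mathbf y}}{\psi_i}^2\le\chi$. The density of $\D_i^M$ with respect to $q^M$ has second moment at most $\chi^M$. By Cauchy--Schwarz,
\[
\frac1J\sum_i\E_{\mathbf x\sim\D_i^M}\ip{G_{\mathbf x,h_i(\mathbf x)}}{\psi_i}
\le\Bigl(\frac{\chi^M}{J}\,\E_{\mathbf x\sim q^M}\sum_{\mathbf y}\sum_i\ip{G_{\mathbf x,\mathbf y}}{\psi_i}^2\Bigr)^{1/2}
\le\Bigl(\frac{(2\chi)^{M+1}}{J}\Bigr)^{1/2}.
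\]
This is at most $\gamma$ when $M+1\le M_0$. The error, averaged over $i$, is then at least $1/2-\gamma$.
\end{proof}

\section{Gaussian Setting: Matching Bounds}\label{sec:gauss}

We start with the Gaussian family, where the test is classical and the template is easy to see.

\begin{theorem}\label{thm:glower}
For every integer $1\le m_0\le\sqrt d$, some finite class has a $(\gamma,\ m_0,\ 2^{-16}\gamma m_0\sqrt d)$-gap over $\GG_d$.
\end{theorem}

\begin{theorem}\label{thm:gupper}
Every hypothesis class on $\RR^d$ has a relatively $(1,\lceil4m\sqrt d/\eta\rceil)$-smart learner over $\GG_d$.
\end{theorem}

Both bounds come from one comparison. With $m$ samples, a proposed mean can be checked to squared distance about $\sqrt d/m$. Estimating the mean to that accuracy takes about $m\sqrt d$ samples. For the lower bound we place exponentially many means at this distance from one another.

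For the upper bound we fit a Gaussian to the training and test points together, and run the best learner for the fitted marginal. The semi-supervised learner of~\cite{DP26b} does the same with the empirical distribution. In our analysis, a finite de Finetti estimate of the kind proved by Diaconis and Freedman~\cite{DF87} replaces the birthday bound.

\subsection{Formal Proof of Theorem~\ref{thm:glower}}

We may assume $\gamma m_0\sqrt d\ge2^{16}$ when checking property (b), which is otherwise vacuous. In that case $d\ge128\ln(1/\gamma)$.

Let $u_1,\dots,u_J$ be a maximal set of unit vectors with pairwise inner products at most $1/4$. The caps $\{\ip{x}{u_i}>1/4\}$ cover the sphere, so $J\ge e^{d/32}$ by Fact~\ref{fact:caps}. Define
\[
\rho^2=\frac{512\sqrt d}{\gamma m_0},\qquad \D_i=\cN(\rho u_i,I_d),\qquad S_i=\{x:\ip{x}{u_i}\ge3\rho/4\}.
\]
Since $\rho^2\ge512/\gamma$, a standard normal variable exceeds $\rho/4$ with probability at most $e^{-\rho^2/32}\le\gamma$. Thus $\D_i[S_i]\ge1-\gamma$. If $|\mu-\rho u_i|\le\rho/4$ and $j\ne i$, then $\ip{\mu}{u_j}\le\rho/2$, and so $\cN(\mu,I_d)[S_j]\le\gamma$.

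Let $\bar x$ be the sample mean. Test $i$ accepts if $m_0|\bar x-\rho u_i|^2-d\le\sqrt{2d/\gamma}$. Under $\cN(\mu,I_d)$, the left side has mean $\Delta=m_0|\mu-\rho u_i|^2$ and variance $2d+4\Delta$. Chebyshev's inequality shows that $\D_i$ is accepted with probability at least $1-\gamma$. If $|\mu-\rho u_i|>\rho/4$, then $\Delta>32\sqrt d/\gamma$ and the threshold is below $\Delta/2$. The acceptance probability is then at most $8d/\Delta^2+16/\Delta\le\gamma$.

This proves conditions (i) and (ii) of Definition~\ref{def:isolated}. Condition (iii) holds with $q$ the standard Gaussian density and $\chi=e^{\rho^2}$. Lemma~\ref{lem:template} gives $M_0\ge(d/64)/(2\rho^2)=2^{-16}\gamma m_0\sqrt d$.\hfill\qed

\subsection{Formal Proof of Theorem~\ref{thm:gupper}}

Let $n=M+1$, let $\hat\mu$ be the mean of the $M$ training points and the test point, and let $\hat\D=\cN(\hat\mu,I_d)$. Put $\tau=\sqrt d/(2n)$.

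Conditionally on $\hat\mu$, any $k\le n/2$ of the $n$ points are jointly Gaussian, each with mean $\hat\mu$. Their joint covariance has eigenvalue $1-k/n$ with multiplicity $d$, and all its other eigenvalues equal $1$. The KL divergence of their law from $\hat\D^k$ is therefore
\[
\frac d2\Bigl(-\frac kn-\ln\Bigl(1-\frac kn\Bigr)\Bigr)\le\frac{dk^2}{2n^2}.
\]
By Pinsker's inequality, their conditional law is within total variation distance $k\tau$ of $\hat\D^k$.

Our learner chooses an integer $0\le k\le n/2-1$ and a learner $\A'$ that minimize $\eps_{\A'}(\hat\D,k)+(k+1)\tau$ to within $\tau$. It trains $\A'$ on the first $k$ examples and applies the result to the test point. The choice depends only on $\hat\mu$. It can be made constant on the cells of a fine grid, because the objective is Lipschitz in $\hat\mu$ uniformly over $\A'$ and $k$.

Let $(\A,\cC)$ witness a certifiable rate $\eps$ at the true marginal $\D$, and let $M=\lceil4m\sqrt d/\eta\rceil$. The pair $(m,\A)$ is one of the candidates. For every target, our error conditional on $\hat\mu$ is thus at most
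\[
\eps_\A(\hat\D,m)+(m+2)\tau
\le\E_{S\sim\hat\D^m}\,\cC(S)+(m+2)\tau
\le\E\bigl[\cC(x_1,\dots,x_m)\mid\hat\mu\bigr]+(2m+2)\tau .
\]
The first inequality is soundness at $\hat\D\in\GG_d$. Averaging over $\hat\mu$ bounds the error by $\eps(\D,m)+2m\sqrt d/n\le\eps(\D,m)+\eta$.\hfill\qed

\section{Log-Concave Setting: An Exponential Gap for all Learners}\label{sec:lc}

We now come to the main result.

\begin{theorem}\label{thm:lc}
There is an absolute constant $C$ such that, for all $\gamma\in(0,1/20]$ and $d\ge\gamma^{-C}$, some finite class on $\RR^d$ has a
\[
\bigl(\gamma,\ \gamma^{-C},\ \exp(\gamma^Cd)\bigr)\text{-gap over }\LL_d .
\]
The hard marginals are uniform distributions on convex bodies.
\end{theorem}

By \eqref{eq:gap}, for every $\alpha$ and every $\eta<1/2$ there is a constant $m$ for which $\sigma(m,\eta)\ge2^{\Omega(d)}$ is necessary. Soundness passes to subfamilies, so the same holds over any subfamily of $\LL_d$ that contains the uniform distributions on convex bodies.

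Here is the idea of the proof. Each body $K_i$ is cut out by exponentially many random constraints, and $S_i$ is a shell of relative width about $1/d$ near its boundary. The certifier checks two things: the average depth of the samples in $K_i$ is that of the uniform distribution, and the boundary normals above the samples average to nearly zero. Among log-concave distributions with zero average normal, the uniform distribution has the least average depth. A density that passes both checks is therefore nearly extremal.

We show that such a density changes slowly along every direction in which its mass extends. It may still be very thin in some directions. However, an isoperimetric argument shows that almost every constraint normal of another body $K_j$ is close to a direction of slow change. Moving along such a direction crosses the shell $S_j$ and hardly affects the depth in $K_i$. So little mass can lie in $S_i\cap S_j$.

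\begin{corollary}\label{cor:impossible}
On the disjoint union of the spaces $\RR^d$, some countable class has no relatively smart learner over $\bigcup_d\LL_d$. The same is true over $\bigcup_d\GG_d$.
\end{corollary}

\begin{proof}
Assign disjoint infinite sets of sufficiently large dimensions to the values $\gamma=1/20,1/21,\dots$. In each assigned dimension take the class from Theorem~\ref{thm:lc}, or from Theorem~\ref{thm:glower} with $m_0=1$. Extend every hypothesis by zero and take the union. The certifiers remain sound: each class contains the zero function, and each certifier outputs $1$ on samples from other dimensions. Given $\alpha$, fix $\gamma$ and $m$ that satisfy the conditions of \eqref{eq:gap} with $\eta=1/4$. Then $\sigma(m,1/4)$ would have to exceed arbitrarily large numbers.
\end{proof}

\begin{remark}\label{rem:tight}
The exponent in Theorem~\ref{thm:lc} is optimal up to a factor $\log d$. A log-concave density can be estimated to total variation distance $\zeta$, with probability $9/10$, from $O(d/\zeta)^{(d+5)/2}\log^2(1/\zeta)$ samples~\cite{DKS17}. Repetition boosts the success probability, and $d+1$ samples reveal the affine hull of a degenerate distribution. Changing the marginal by $\zeta$ changes any $m$-sample error by at most $(m+1)\zeta$. Taking $\zeta=\Theta(\eta/m)$ and running the best learner for the estimate therefore matches every $m$-sample guarantee to within $\eta$. For fixed $m$ and $\eta$, this uses $2^{O(d\log d)}$ samples.
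\end{remark}

\begin{open}
Does a superpolynomial gap over $\LL_d$ occur for a standard geometric hypothesis class?
\end{open}

\subsection{Formal Proof of Theorem~\ref{thm:lc}}\label{sec:lcproof}

Set
\[
t=c_0\gamma^6,\qquad r=t^4,\qquad\theta=t^8,\qquad\text{and assume } d\ge t^{-25}.
\]
The absolute constant $c_0>0$ is sufficiently small and is chosen last. Constants in $O(\cdot)$ do not depend on it. For a finite set $U_i$ of unit vectors, define
\[
R_i(x)=\sum_{u\in U_i}\exp\Bigl(d\Bigl(\frac{\ip{x}{u}}{t}-1\Bigr)\Bigr),\qquad K_i=\{x:R_i(x)\le1\}.
\]
The next lemma is proved in Appendix~\ref{app:bodies} by choosing the vectors at random.

\begin{lemma}\label{lem:bodies}
There are $J\ge\exp(\frac14e^{t^2d/20})$ sets $U_1,\dots,U_J$, each consisting of $N\le e^{t^2d}$ unit vectors, with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $K_i\subseteq B$ and $\vol(K_i)\ge e^{-2t^4d}\vol(B)$.
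\item Distinct vectors of $U_i$ have inner product at most $3t$.
\item For $i\ne j$, at most $e^{t^2d/20}$ vectors of $U_j$ have inner product above $3t$ with some vector of $U_i$.
\end{enumerate}
\end{lemma}

The function $R_i$ is smooth and convex, and $R_i(0)<1$. Hence the gauge $\|x\|_i=\inf\{s>0:x\in sK_i\}$ is smooth away from the origin. For $x\in K_i$, define the \emph{depth} and the \emph{normal}
\[
\phi_i(x)=1-\|x\|_i,\qquad\nu_i(x)=\nabla\|x\|_i ,
\]
with $\nu_i(0)=0$. As for any gauge, $\ip{x}{\nu_i(x)}=\|x\|_i$ and $h_{K_i}(\nu_i(x))=1$ for $x\ne0$. We claim that on $K_i$,
\begin{equation}\label{eq:gauge}
\nu_i(x)\in[0,2/t]\cdot\conv(U_i)\qquad\text{and}\qquad\|x\|_i^d\le R_i(x)\le1 .
\end{equation}
Write $x=\rho\bar x$ with $\rho=\|x\|_i$ and $R_i(\bar x)=1$. Let $a_u$ be the terms of the sum $R_i(\bar x)$, and let $\bar u=\sum_ua_uu$. For $x\neq0$ we have $\nu_i(x)=\bar u/\ip{\bar x}{\bar u}$, and
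\[
\ip{\bar x}{\bar u}=t+\frac td\sum_ua_u\ln a_u\ge t-\frac td\ln N\ge t/2 .
\]
This gives the first claim. For the second, $\ip{\bar x}{u}\le t$ for every $u\in U_i$, so $R_i(x)\ge e^{-d(1-\rho)}\ge\rho^d$.

Let $\D_i$ be uniform on $K_i$, and let
\[
S_i=\{x:\gamma/2\le\|x\|_i^d\le1-\gamma/2\}.
\]
Under $\D_i$, the variable $\|x\|_i^d$ is uniform on $[0,1]$. So $\D_i[S_i]=1-\gamma$ and $\E_{\D_i}\phi_i=1/(d+1)$. Also $\E_{\D_i}\nu_i=0$, because $\nu_i=-\nabla\phi_i$ and $\phi_i$ vanishes on the boundary. Call a distribution $\D$ on $K_i$ \emph{flat} if
\[
|(d+1)\E_\D\phi_i-1|\le\theta\qquad\text{and}\qquad|\E_\D\nu_i|\le\theta .
\]
The main step is the following lemma, proved in Section~\ref{sec:flat}.

\begin{lemma}\label{lem:flat}
If $\D$ is a flat log-concave distribution on $K_i$, then $\D[S_i\cap S_j]\le\gamma$ for every $j\ne i$.
\end{lemma}

Test $i$ takes $m_0=\lceil32/(\gamma t^2\theta^2)\rceil$ samples. It accepts if they all lie in $K_i$ and the sample averages $\bar\phi,\bar\nu$ of $\phi_i,\nu_i$ satisfy
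\[
|(d+1)\bar\phi-1|\le\theta/4\qquad\text{and}\qquad|\bar\nu|\le\theta/2 .
\]

Let $\D$ be any log-concave distribution on $K_i$, and let $Z=\E_\D\phi_i$. The tail $\D[\phi_i\ge s]$ equals $\D[(1-s)K_i]$ for $0\le s\le1$. It is thus log-concave in $s\ge0$ and equals $1$ at $s=0$, so it is submultiplicative. Integrating $\D[\phi_i\ge s+s']\le\D[\phi_i\ge s]\,\D[\phi_i\ge s']$ over $s,s'\ge0$ gives $\E\phi_i^2\le2Z^2$. Moreover $|\nu_i|\le2/t$ by \eqref{eq:gauge}. By Chebyshev's inequality, with probability at least $1-\gamma$,
\begin{equation}\label{eq:accurate}
|\bar\phi-Z|\le\theta Z/4\qquad\text{and}\qquad|\bar\nu-\E_\D\nu_i|\le\theta/2 .
\end{equation}
For $\D=\D_i$, this event implies acceptance, which proves condition (i) of Definition~\ref{def:isolated}. For general $\D$, acceptance and \eqref{eq:accurate} together imply that $\D$ is flat.

Now suppose $\D\in\LL_d$ has $\D[S_i\cap S_j]>\gamma$ for some $j\ne i$. Its conditional distribution on $K_i$ is log-concave and satisfies the same inequality. By Lemma~\ref{lem:flat}, that distribution is not flat. So even conditionally on all samples lying in $K_i$, the test accepts with probability at most $\gamma$. This proves condition (ii).

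Condition (iii) holds with $q$ uniform on $B$ and $\chi=e^{2t^4d}$. Lemma~\ref{lem:template} gives a gap with
\[
M_0\ge\frac{\frac14e^{t^2d/20}-2\ln(1/\gamma)}{d}\ge e^{t^2d/40}.
\]
Since $t=c_0\gamma^6$ and $\gamma\le1/20$, the theorem follows for a large enough $C$.\hfill\qed

\subsection{Formal Proof of Lemma~\ref{lem:flat}}\label{sec:flat}

Write $K,\phi,\nu$ for $K_i,\phi_i,\nu_i$, and write $R$ for $R_j$. We will show that
\begin{equation}\label{eq:goal}
\E_\D\Bigl[d\,\phi\cdot\frac{R}{(1+R)^2}\Bigr]=O(\sqrt t).
\end{equation}
On $S_i$ we have $d\,\phi\ge1-\|x\|_i^d\ge\gamma/2$. On $S_j$ we have $R/(1+R)^2\ge\gamma/8$ by \eqref{eq:gauge}. So \eqref{eq:goal} gives $\D[S_i\cap S_j]=O(\sqrt t/\gamma^2)=O(\sqrt{c_0}\,\gamma)$, which proves the lemma.

We may assume that $\D$ has a density $f=e^{-W}$ on $K$ with $W$ convex and Lipschitz, at the cost of replacing $\theta$ by $2\theta$ in the definition of flatness. To see this, first replace $X\sim\D$ by $(1-s)X+sX'$, where $X'$ is independent and uniform on $K$. This variable has a bounded log-concave density $e^{-W_0}$. Then replace $W_0$ by $\inf_y\{W_0(y)+k|x-y|\}$, restrict to $K$, and normalize. Letting $k\to\infty$ and $s\to0$ approximates $\D$ weakly. The integrand in \eqref{eq:goal} is continuous, and $\nu$ is bounded and continuous away from $0$. Finally, $\D$ has no atom at $0$: a log-concave distribution with an atom is a point mass, and the point mass at $0$ is not flat. So all the relevant expectations converge.

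Let $Z=\E_f\phi=(1+O(\theta))/(d+1)$, and reweight $f$ by depth:
\[
g=\phi f/Z\ \text{ on }K,\qquad g=0\ \text{ elsewhere}.
\]
Then $g$ is a log-concave probability density that is Lipschitz on all of $\RR^d$. Almost everywhere on $K$,
\begin{equation}\label{eq:grad}
-\nabla g=g\nabla W+f\nu/Z .
\end{equation}
Integration by parts gives, for every smooth vector field $F$,
\begin{equation}\label{eq:parts}
\E_g\dv F=\E_g\ip{F}{\nabla W}+\frac1Z\,\E_f\ip{F}{\nu}.
\end{equation}
Let $b$ be the mean of $g$, and define
\[
Q=\{y:\ b+y\in K,\ \ W(b+y)\le\E_gW+\theta d\}.
\]
This set is compact and convex, and it contains $0$ by Jensen's inequality. We first show that $W$ increases slowly along the vectors of $Q$.

\begin{lemma}\label{lem:slow}
$\E_g\,h_Q(\nabla W)=O(\theta d)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:parts} with $F(x)=x-b$. Since $\ip{x}{\nu(x)}=1-\phi(x)$ and $|b|\le1$, flatness gives
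\[
\E_g\ip{x-b}{\nabla W(x)}=d+1-\frac1Z+\frac{\ip{b}{\E_f\nu}}{Z}=O(\theta d).
\]
For $y\in Q$, convexity gives $\ip{b+y-x}{\nabla W(x)}\le W(b+y)-W(x)$. Therefore
\[
h_Q(\nabla W(x))\le\E_gW+\theta d-W(x)+\ip{x-b}{\nabla W(x)} .
\]
Take expectations under $g$.
\end{proof}

Next we show that $g$ is spread over the ball when viewed at resolution $r$.

\begin{lemma}\label{lem:spread}
There is a compact set $T\subseteq b+Q$ with $g[T]\ge1-\theta$ such that every compact $Y\subseteq T$ satisfies
\[
g[Y]\le e^{O(t^4d)}\,\frac{\vol(Y+rB)}{\vol(B)} .
\]
\end{lemma}

\begin{proof}
Let $H=-\E_g\ln g$ and $T=\{x\in b+Q:g(x)\le e^{-H+\theta d}\}$. By Fact~\ref{fact:var}, $\Var_g(\ln g)\le d$. The variable $\xi=\phi/Z$ satisfies $\E_f\xi=1$ and $\xi\le2d$, so
\[
\E_g\ln^2\xi=\E_f[\xi\ln^2\xi]\le1+\ln^2(2d)\le d .
\]
Since $W=\ln\xi-\ln g$, we get $\Var_gW\le4d$. Chebyshev's inequality gives $g[T]\ge1-5/(\theta^2d)\ge1-\theta$.

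Fix $z\in\RR^d$ and let $A=Q\cap(z-b+rK)$. Suppose $A$ has positive volume, which forces $|z-b|\le3$. By \eqref{eq:grad} and the sublinearity of support functions,
\[
h_A(-\nabla g)\le g\,h_Q(\nabla W)+\frac fZ\bigl(\ip{z-b}{\nu}+r\bigr)\qquad\text{almost everywhere on }K.
\]
By Lemma~\ref{lem:slow} and flatness, the right side integrates to at most $d(r+O(\theta))$. By Fact~\ref{fact:sobolev}, the left side integrates to at least $d\vol(A)^{1/d}\|g\|_{d/(d-1)}$. Jensen's inequality gives $\|g\|_{d/(d-1)}\ge e^{-H/d}$. Hence $\vol(A)\le e^H(r+O(\theta))^d$. For every $z$ we conclude that
\[
g[T\cap(z+rK)]\le e^{\theta d}(r+O(\theta))^d\le r^de^{O(t^4d)} .
\]

By Fubini's theorem, $\int g[Y\cap(z+rK)]\,dz=g[Y]\,r^d\vol(K)$. The integrand vanishes unless $z\in Y+rB$. So $g[Y]\le e^{O(t^4d)}\vol(Y+rB)/\vol(K)$, and Lemma~\ref{lem:bodies}(a) finishes the proof.
\end{proof}

Apply the lemma to $Y=T\cap\{\ip{x}{u}\ge s\}$, where $u$ is a unit vector. The set $(Y+rB)/(1+r)$ lies in a cap of $B$ at height $(s-r)/(1+r)$. By Fact~\ref{fact:caps}, there is an absolute constant $C_1\ge1$ such that
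\begin{equation}\label{eq:tail}
g\bigl[T\cap\{\ip{x}{u}\ge s\}\bigr]\le e^{-s^2d/3}\qquad\text{for all } s\ge C_1t^2 .
\end{equation}
Taking $u$ parallel to $b$ and $s=C_1t^2$ shows that
\begin{equation}\label{eq:mean}
|b|\le C_1t^2+\theta+e^{-t^4d/3}=O(t^2).
\end{equation}

We can now show that almost all the constraint normals of $K_j$ are close to directions of slow change.

\begin{lemma}\label{lem:directions}
All but $e^{O(t^3d)}$ vectors of $U_j$ lie within distance $8\sqrt t$ of $Q/r$.
\end{lemma}

\begin{proof}
Call $u\in U_j$ \emph{far} if its distance from $Q/r$ exceeds $8\sqrt t$. By separation, each far $u$ has a unit vector $v_u$ with $\ip{u}{v_u}>h_Q(v_u)/r+8\sqrt t$. Since $0\in Q$, this implies
\[
\ip{u}{v_u}>8\sqrt t\qquad\text{and}\qquad h_Q(v_u)\le r .
\]
Let $V$ be a maximal $4\sqrt t$-separated subset of these vectors $v_u$.

By Lemma~\ref{lem:spread} with $Y=T$, the subset $(T+rB)/(1+r)$ of $B$ has volume at least $e^{-O(t^4d)}\vol(B)$. Since $T\subseteq b+Q$, every $x$ in this subset and every $v\in V$ satisfy $\ip{x}{v}\le|b|+2r$. This is $O(t^2)$ by \eqref{eq:mean}. Fact~\ref{fact:sudakov}, with $\kappa=O(t^4)$ and $a=4\sqrt t$, gives $\ln|V|=O(t^3d)$.

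By maximality, each far $u$ has $\ip{u}{v}\ge4\sqrt t$ for some $v\in V$. Suppose $k\ge1$ far vectors share the same $v$. Their sum has squared norm at least $16tk^2$. By Lemma~\ref{lem:bodies}(b), it has squared norm at most $k+3tk^2$. So $k\le1/t$, and there are at most $|V|/t=e^{O(t^3d)}$ far vectors.
\end{proof}

It remains to prove \eqref{eq:goal}. Call $u\in U_j$ \emph{good} if $\ip{u}{v}\le3t$ for all $v\in U_i$, and there is a point $y_u\in Q/r$ with $|y_u-u|\le8\sqrt t$. By Lemmas~\ref{lem:bodies}(c) and~\ref{lem:directions}, at most $2e^{t^2d/20}$ vectors of $U_j$ are not good. Every good $u$ satisfies
\begin{equation}\label{eq:good}
\ip{y_u}{u}\ge\tfrac12,\qquad\ip{y_u}{v}\le11\sqrt t\le\tfrac12\quad\text{for all } v\in U_i\cup(U_j\setminus\{u\}).
\end{equation}
For $u\in U_j$ define
\[
w_u(x)=\frac{\exp\bigl(d(\ip{x}{u}/t-1)\bigr)}{1+R(x)},\qquad\text{and let}\qquad w_0(x)=\frac1{1+R(x)} .
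\]
These weights sum to $1$. We apply \eqref{eq:parts} to the vector field
\[
F(x)=\sum_{u\text{ good}}w_u(x)\,y_u .
\]

For the left side of \eqref{eq:parts}, we have $\nabla w_u=\frac dt\,w_u\bigl(u-\sum_{v\in U_j}w_vv\bigr)$. By \eqref{eq:good}, $\ip{y_u}{v}\le\ip{y_u}{u}$ for all good $u$ and all $v\in U_j$. Therefore
\[
\dv F=\frac dt\sum_{u\text{ good}}w_u\Bigl(\ip{y_u}{u}-\sum_{v\in U_j}w_v\ip{y_u}{v}\Bigr)\ge\frac d{2t}\,w_0\sum_{u\text{ good}}w_u .
\]
For the right side, $F(x)\in Q/r$ because $Q$ is convex and contains $0$. Lemma~\ref{lem:slow} then gives $\E_g\ip{F}{\nabla W}\le O(\theta d/r)=O(t^4d)$. By \eqref{eq:gauge} and \eqref{eq:good}, $\ip{F}{\nu}\le22/\sqrt t$ everywhere on $K$, and $1/Z=O(d)$. Combining these bounds yields
\begin{equation}\label{eq:goodsum}
\E_g\Bigl[w_0\sum_{u\text{ good}}w_u\Bigr]=O(\sqrt t).
\end{equation}

The remaining vectors contribute little. By \eqref{eq:tail}, the $g$-probability that $\ip{x}{u}\ge t/2$ for some $u\in U_j$ that is not good is at most $\theta+2e^{t^2d/20}e^{-t^2d/12}=O(\theta)$. Outside this event, the weights of those vectors sum to at most $Ne^{-d/2}\le\theta$. So \eqref{eq:goodsum} remains true with the sum taken over all of $U_j$. That is, $\E_g[R/(1+R)^2]=O(\sqrt t)$. Since $g=\phi f/Z$ and $dZ=O(1)$, this is \eqref{eq:goal}.\hfill\qed

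\begin{thebibliography}{DKRZ94}

\bibitem[Bal97]{Bal97} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.

\bibitem[BI91]{BI91} G.~Benedek and A.~Itai. Learnability with respect to fixed distributions. \emph{Theoretical Computer Science} 86, 1991.

\bibitem[Bor75]{Bor75} C.~Borell. Convex set functions in $d$-space. \emph{Periodica Mathematica Hungarica} 6, 1975.

\bibitem[DF87]{DF87} P.~Diaconis and D.~Freedman. A dozen de Finetti-style results in search of a theory. \emph{Annales de l'IHP, Probabilit\'es et Statistiques} 23, 1987.

\bibitem[DKRZ94]{DKRZ94} R.~Dudley, S.~Kulkarni, T.~Richardson and O.~Zeitouni. A metric entropy bound is not sufficient for learnability. \emph{IEEE Transactions on Information Theory} 40, 1994.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane and A.~Stewart. Learning multivariate log-concave distributions. \emph{COLT}, 2017. arXiv:1605.08188.

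\bibitem[DNS23]{DNS23} A.~De, S.~Nadimpalli and R.~Servedio. Testing convex truncation. \emph{SODA}, 2023. arXiv:2305.03146.

\bibitem[DP26a]{DP26a} S.~Dughmi and A.~F.~Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026.

\bibitem[DP26b]{DP26b} S.~Dughmi and A.~F.~Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.

\bibitem[DS11]{DS11} M.~Darnst\"adt and H.~U.~Simon. Smart PAC-learners. \emph{Theoretical Computer Science} 412, 2011.

\bibitem[DSS13]{DSS13} M.~Darnst\"adt, H.~U.~Simon and B.~Sz\"or\'enyi. Unlabeled data does provably help. \emph{STACS}, 2013.

\bibitem[FMW16]{FMW16} M.~Fradelizi, M.~Madiman and L.~Wang. Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}, 2016.

\bibitem[GKK23]{GKK23} A.~Gollakota, A.~Klivans and P.~Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. \emph{STOC}, 2023.

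\bibitem[GR09]{GR09} N.~Goyal and L.~Rademacher. Learning convex bodies is hard. \emph{COLT}, 2009.

\bibitem[MS86]{MS86} V.~Milman and G.~Schechtman. \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}, with an appendix by M.~Gromov. Springer, 1986.

\bibitem[Naz03]{Naz03} F.~Nazarov. On the maximal perimeter of a convex set in $\RR^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2003.

\bibitem[Rud91]{Rud91} W.~Rudin. \emph{Functional Analysis}, second edition. McGraw-Hill, 1991.

\bibitem[RV23]{RV23} R.~Rubinfeld and A.~Vasilyan. Testing distributional assumptions of learning algorithms. \emph{STOC}, 2023.

\bibitem[Sz\"o09]{Szo09} B.~Sz\"or\'enyi. Characterizing statistical query learning: Simplified notions and proofs. \emph{ALT}, 2009.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

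\end{thebibliography}

\appendix

\section{Convex Geometry Preliminaries}\label{app:facts}

A distribution $\D$ is \emph{log-concave} if $\D[(1-s)A+sA']\ge\D[A]^{1-s}\D[A']^s$ for all compact $A,A'$ and all $s\in(0,1)$. Equivalently, it has a log-concave density on the affine hull of its support~\cite{Bor75}. Log-concavity is preserved by linear maps, by independent sums, and by conditioning on convex sets of positive probability.

\begin{fact}[Caps]\label{fact:caps}
Let $P(s)$ be the probability that the first coordinate of a uniform unit vector in $\RR^d$ is at least $s\ge0$. Then $P(s)\le e^{-ds^2/2}$, and $P(s)$ also bounds the corresponding probability for a uniform point of $B$. For $0\le s\le1/2$ and $d\ge3$, $P(s)$ is within a factor $d^{O(1)}$ of $p(s)=(1-s^2)^{d/2}$.
\end{fact}

The exponential bound is in~\cite{Bal97}. The last statement follows because the first coordinate has density $\Theta(\sqrt d)\,(1-z^2)^{(d-3)/2}$. For its lower bound, integrate over $[s,s+1/d]$.

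\begin{fact}[Variance of the log-density; see \cite{FMW16}]\label{fact:var}
If $X$ has a log-concave density $g$ on $\RR^d$, then $\Var(\ln g(X))\le d$.
\end{fact}

\begin{fact}[Anisotropic Sobolev inequality]\label{fact:sobolev}
For every convex body $A\subseteq\RR^d$ and every compactly supported Lipschitz function $g\ge0$,
\[
\int h_A(-\nabla g)\ \ge\ d\,\vol(A)^{1/d}\,\|g\|_{d/(d-1)} .
\]
\end{fact}

This is the functional form of the isoperimetric inequality that follows from Brunn--Minkowski; see Gromov's appendix to~\cite{MS86}. It needs no symmetry of $A$. Both sides are unchanged when $A$ is translated, since $\int\nabla g=0$.

\begin{fact}[A consequence of Sudakov's inequality]\label{fact:sudakov}
Let $V$ be a nonempty set of unit vectors with pairwise distances at least $a$, and let $\kappa\ge1/d$. If $\{x\in B:h_V(x)\le\sqrt\kappa\}$ has volume at least $e^{-\kappa d}\vol(B)$, then $\ln|V|=O(\kappa d/a^2)$.
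\end{fact}

\begin{proof}
Let $X$ be uniform on $B$. The function $h_V$ is $1$-Lipschitz, so concentration on the ball gives $\PP[h_V(X)\le\E h_V(X)-s]\le2e^{-cds^2}$ for an absolute constant $c>0$ \cite[Chapter 5]{Ver18}. Hence $\E h_V(X)=O(\sqrt\kappa)$. For a standard Gaussian vector $G$, Sudakov's inequality gives $\E h_V(G)=\Omega(a\sqrt{\ln|V|})$ \cite[Chapter 7]{Ver18}. By homogeneity and rotation invariance, $\E h_V(X)=\E h_V(G)\,\E|X|/\E|G|\ge\E h_V(G)/(2\sqrt d)$.
\end{proof}

\section{Missing Proof from Section~\ref{sec:lcproof}}\label{app:bodies}

\subsection{Proof of Lemma~\ref{lem:bodies}}

We use $P$ and $p$ from Fact~\ref{fact:caps}. Since $d\ge t^{-25}$ and $t$ is small, any factor $d^{O(1)}$ is negligible compared with $e^{t^6d}$. Let
\[
N=\bigl\lceil d^2/P(t+1/d)\bigr\rceil\le d^{O(1)}/p(t)\le e^{t^2d},\qquad n_0=e^{t^2d/20}.
\]
Draw $\lceil e^{n_0/3}\rceil$ independent sets $U_i$, each consisting of $N$ independent uniform unit vectors.

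\emph{Containment in $B$.} Fix a $(1/d)$-net of the unit sphere with at most $(3d)^d$ points. Except with probability $(3d)^de^{-d^2}$, every net point has inner product at least $t+1/d$ with some $u\in U_i$. In that case every unit vector has inner product at least $t$ with some $u\in U_i$. So $R_i>1$ outside $B$, and $K_i\subseteq B$.

\emph{Inner products.} Two independent uniform unit vectors have inner product above $3t$ with probability at most $e^{-9t^2d/2}$. So (b) fails for a given $i$ with probability at most $N^2e^{-9t^2d/2}\le e^{-5t^2d/2}$. Given $U_i$, the count in (c) is binomial with mean at most $N^2e^{-9t^2d/2}\le1/e$. It therefore exceeds $n_0$ with probability at most $e^{-n_0}$.

By a union bound, (c) holds for all pairs with probability at least $0.9$. By Markov's inequality, with probability at least $0.9$, at least half of the sets satisfy both (b) and $K_i\subseteq B$. Fix an outcome in which both events occur, and keep those sets. At least $e^{n_0/4}$ sets remain.

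\emph{Volume.} This part holds for any $N$ unit vectors. Let $X$ be uniform on $(1-t^4)B$, and let $t_1=t/(1-t^4)\ge t+t^5$. On $[0,t_1]$ the derivative of $\ln p$ is at most $2dt_1$ in absolute value. So for every unit vector $u$ and every $a\ge0$,
\[
\PP\bigl[\ip{X}{u}>t(1-a/d)\bigr]\le d^{O(1)}\,p\bigl(t_1\max\{0,1-a/d\}\bigr)\le d^{O(1)}\,p(t_1)\,e^{a/2}.
\]
It follows that
\[
\E\min\bigl\{1,e^{d(\ip{X}{u}/t-1)}\bigr\}=\int_0^\infty\PP\bigl[\ip{X}{u}>t(1-a/d)\bigr]e^{-a}\,da\le d^{O(1)}p(t_1).
\]
Summing over $u\in U_i$ gives
\[
\PP[X\notin K_i]\le\E\min\{1,R_i(X)\}\le d^{O(1)}\,\frac{p(t_1)}{p(t)}\le d^{O(1)}e^{-t^6d}\le\frac12 .
\]
Hence $\vol(K_i)\ge\frac12(1-t^4)^d\vol(B)\ge e^{-2t^4d}\vol(B)$.\hfill\qed

\end{document}
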